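# Short Proofs for the Complexity of Counting Turns in the Line-Based Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the line-based Dial-a-Ride Problem (liDARP), vehicles move along a sequence of stops, may turn only when empty, and are to serve as many requests as possible. The MinTurn problem asks how many turns per vehicle an optimal solution needs. Lauerbach, Reiter, and Schmidt determined which combinations of time windows, shortcuts, service promise, and service time make these problems strongly NP-hard and which leave them polynomially solvable. We give a simpler, self-contained proof of this classification. In each of our three reductions, a number to be packed is a single request, and one construction covers all fleet sizes and capacities for which hardness is claimed. The only external result we use is the strong NP-hardness of 3-Partition.

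**Keywords:** Dial-a-Ride Problem · liDARP · NP-hardness

## 1 Introduction

The liDARP [7] models on-demand transport along an existing bus line. Passengers share vehicles, but nobody is ever driven away from their destination. A vehicle therefore works in alternating sweeps along the line, and the MinTurn problem [5] counts these sweeps.

The main result of Lauerbach et al. [5] is a complexity classification of both problems. Most of the work lies in three reductions from 3-Partition. Each is carried out for one vehicle of the smallest relevant capacity, and then extended to larger capacities and to larger fleets. We replace them by three shorter reductions that need no extension steps. The parameterized algorithms of [5] are a separate matter and are not treated here.

Section 2 fixes the model, and Section 3 discusses earlier work and the ideas we take from it. Section 4 states the classification and explains what becomes simpler. Sections 5 and 6 prove its algorithmic and its hardness part, and Section 7 concludes.

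## 2 Problem Definition

We use the model of [5]. A *line* is a sequence of *stops* with positive integer *distances* $t_{x,y}$ between distinct stops. An *edge* is a pair of consecutive stops. The line has *no shortcuts* if every distance is the sum of the lengths of the edges in between. There are $k$ vehicles of *capacity* $c$, which may start and end anywhere and may wait.

A *request* $(o,d)$ asks to carry one passenger, without transfers, from stop $o$ to a different stop $d$. It is *ascending* if $o$ precedes $d$, and *descending* otherwise. It *uses* the edges between $o$ and $d$. Pick-ups and drop-offs are called *waypoints*. They are subject to the following rules.

- A waypoint takes the *service time* $t_{\mathrm s}\ge0$, and a change of direction takes the *turn time* $t_{\mathrm{turn}}\ge 0$.
- Both waypoints of a request must start within its *time window* $[e,l]$.
- The *ride time* of a request runs from the end of its pick-up to the start of its drop-off, and its *delay* is the ride time minus $t_{o,d}$. The *service promise* $\alpha\ge1$ limits the delay to $(\alpha-1)\,t_{o,d}$.
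- A vehicle carries at most $c$ passengers, moves them only towards their destinations, and turns only when empty.

A *route* is the sequence of waypoints of a vehicle. It is *feasible* if it can be timed so that these rules hold. The turns cut a route into *subroutes*, which are alternately ascending and descending and may be empty. As in [5], the end of the last subroute counts as a turn, so a route has as many turns as subroutes.

A *solution* consists of at most $k$ feasible routes, with their timings, that serve each request at most once. The *liDARP* asks for a solution serving the most requests. *MinTurn* asks for the least number $\tau$ such that some optimal solution has at most $\tau$ turns in each route.

*Conventions.* Time is integral and starts at $0$. A feature is switched off by taking all windows to be $[0,\infty)$, or by setting $\alpha=\infty$, $t_{\mathrm s}=0$, or $t_{\mathrm{turn}}=0$, respectively. We write $[n]=\{1,\dots,n\}$. All distances that we construct are symmetric and satisfy the triangle inequality.

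## 3 Related Work

Reiter et al. [7] introduced the liDARP. Related routing problems on a line, without the restriction on turning, were studied by Tsitsiklis [8], de Paepe et al. [6], and Bjelde et al. [1], among others.

The statements proved below are due to Lauerbach et al. [5, Theorems 1–5 and Corollary 1], and we know of no proof other than theirs. Section 5 follows their approach, with a shorter count in Lemma 1. We also keep three ideas from their reductions: the service promise of a long request can act as the size of a bin, copies of that request can fill spare seats, and numbers can be encoded as detours. Using rigidly timed jobs to cut time into bins is a classical device [3] that appears in [5] as well.

Bodlaender and Jansen [2] showed that coloring interval graphs with color classes of bounded size is NP-hard. Gomes et al. [4] reduce bin packing to equitable coloring by means of *flowers*, in which one vertex is joined to several disjoint cliques. The local requests in the proof of Theorem 3 represent such flowers by intervals, and we count them as in [4]. We use the idea, but none of the results, of that paper.

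## 4 Our Contribution

We give a new proof of the following classification.

**Main Theorem ([5]).** *Fix $k\ge1$ and $c\ge1$, and specify which of time windows, shortcuts, service promise, service time, and turn time may occur.*

1. *If time windows may occur, the liDARP and MinTurn are strongly NP-hard.*
2. *Otherwise, the liDARP is solvable in linear time. MinTurn is then strongly NP-hard if $c\geq 2$, a service promise may occur, and shortcuts or a service time may occur. In all other cases it is solvable in polynomial time.*

Part 1 is Theorem 5, and part 2 combines Theorems 1–4. The algorithms also work when $k$ and $c$ belong to the input. Table 1 compares the reductions.

**Table 1.** The three reductions. In [5], each is followed by extensions to larger $c$ and $k$.

| Features used | Proof in [5] | Proof here |
|---|---|---|
| promise, service time ($c\ge2$) | value, long plug, short plug, filter, and promise requests | item, unit, and through requests (Thm. 3) |
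| promise, shortcuts ($c\ge2$) | value, filter, and promise requests on a purpose-built network | item and through requests on a star (Thm. 4) |
| time windows ($c\ge1$) | copied values, an exchange argument, one service area per vehicle | item and through requests; items are never copied (Thm. 5) |

Each simplification has one cause.

- With service times, a number is encoded in [5] by many requests that *cost* time and must be forced into a common subroute. We encode it by one request that *saves* time. Nothing has to be held together, and no filter is needed.
- On a star, the long requests exclude one another. Filters are again unnecessary, and every capacity $c\ge2$ behaves alike.
- With time windows, we place the items on different edges. Spare seats then cannot save driving time, and no exchange argument is needed.

## 5 Polynomially Solvable Cases

Throughout this section there are no time windows.

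**Theorem 1.** *Without time windows, a solution serving all requests exists and can be found in linear time.*

*Proof.* Let one vehicle serve the requests one at a time, driving each passenger directly. All delays are zero, and the times can be computed in one pass. ∎

Hence the optimal solutions are those that serve every request, and $\tau$ depends only on how many subroutes this takes.

**Lemma 1.** *Suppose there are no time windows. Let $a$ and $b$ be the least numbers of feasible subroutes needed for the requests of the two directions, named so that $a\ge b$. Then*
$$\tau=\max\left\{\left\lceil \frac{a+b}{k}\right\rceil,\ 2\left\lceil \frac ak\right\rceil-1\right\}.$$

*Proof.* Feasible subroutes of alternating directions, empty ones included, can always be chained: the vehicle drives empty to the end of the line before each turn. This only shifts the subroutes in time. So $\tau\le\lambda$ holds exactly if $k$ alternating sequences of length $\lambda$ can offer at least $a$ positions in the first direction and at least $b$ in the second.

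By choosing how each sequence starts, the number $x$ of positions in the first direction can be made any integer from $k\lfloor\lambda/2\rfloor$ to $k\lceil\lambda/2\rceil$. We need $a\le x\le k\lambda-b$. As $b\le a$, such an $x$ exists if and only if $a+b\le k\lambda$ and $a\le k\lceil\lambda/2\rceil$. The least such $\lambda$ is the stated one. ∎

**Theorem 2.** *Without time windows, MinTurn is solvable in polynomial time if (i) there is no service promise, or (ii) there are neither shortcuts nor a service time, or (iii) $c=1$.*

*Proof.* Fix a direction, and let $\chi$ be the largest number of its requests that use a common edge. At least $\lceil\chi/c\rceil$ subroutes are needed.

To attain this bound, scan the requests by origin in the direction of travel and assign each to one of $\chi$ seats. Every earlier request that shares an edge with the current one uses its first edge, so some seat is free. Group the seats into $\lceil\chi/c\rceil$ subroutes of at most $c$ seats each. Drive these without waiting, with drop-offs before pick-ups at every stop.

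The capacity is respected. In case (i) there is nothing else to check, and in cases (ii) and (iii) all delays are zero. Thus $a$ and $b$ are the values of $\lceil\chi/c\rceil$ for the two directions, and Lemma 1 gives $\tau$. ∎

## 6 Hardness Results

All three reductions start from the following problem.

**Definition 1 (Exact Bin Packing).** Given are positive integers $s_1,\dots,s_n,m,T$ with $s_1+\dots+s_n=mT$. For a set $I\subseteq[n]$ of *items*, write $s(I)=\sum_{i\in I}s_i$. The question is whether there is a *packing*, that is, a partition of $[n]$ into sets $I_1,\dots,I_m$ with $s(I_j)=T$ for all $j$.

The special case $n=3m$ with $T/4<s_i<T/2$ is 3-Partition, which is NP-hard even if all numbers are written in unary [3]. We use this encoding. Every instance we build has polynomially many stops and requests and polynomially bounded numbers, so the reductions prove strong NP-hardness.

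Since the total size is $mT$, a partition into $m$ sets is a packing as soon as all sets have size at most $T$, or all have size at least $T$.

Adding an item of size $T$ and increasing $m$ by one does not change the answer. We may therefore assume that $m=kq$ for an integer $q\geq 1$. We also assume $m\ge c$. Our instances have at least $m$ requests, so they obey the convention of [5] that $k$ and $c$ do not exceed the number of requests.

In the first two reductions there are no time windows and all requests ascend. Lemma 1 then gives $\tau=2\lceil a/k\rceil-1$, so
$$\tau\le 2q-1\iff\text{$m$ feasible ascending subroutes can serve all requests.}\tag{1}$$
It remains to show that the right-hand side holds exactly if there is a packing.

**Theorem 3.** *For every $k\ge1$ and $c\ge2$, MinTurn with a service promise and a service time is strongly NP-hard, even with no time windows, no shortcuts, and no turn time.*

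*Proof.* Put
$$\ell=mT+n,\qquad \Delta=2(\ell-T)+c-2,\qquad t_{\mathrm s}=1,\qquad \alpha=1+\frac1{\ell+1},$$
and note that $\Delta\ge2$. The line has stops $0,1,\dots,(\ell+1)\Delta$ and edges of length $1$. The $\ell$ edges between stops $1$ and $\ell+1$ form the *core*. We create

- one *item request* of length $s_i+1$ for each $i\in[n]$, placed end to end so that these requests cover the core;
- $m-1$ *unit requests* on each edge of the core;
- $(c-1)m$ *through requests* from the first stop of the line to the last.

Item and unit requests are called *local*. Apart from waiting, the delay of a passenger is the number of other waypoints served during the ride. The promise allows a delay of $\Delta$ for a through request and of less than $1$ for a local request.

If local requests tile the core and $I$ is the set of items among them, then their number is
$$|I|+\Bigl(\ell-\sum_{i\in I}(s_i+1)\Bigr)=\ell-s(I).\tag{2}$$
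Figure 1 shows an example.

```
stop          1   2   3   4   5   6   7   8
subroute 1    |=======|=======|---|---|---|
subroute 2    |---|---|---|---|===========|
```

**Fig. 1.** The core for $m=T=2$ and sizes $1,1,2$. Item requests are drawn with `=` and unit requests with `-`. Both subroutes serve $\ell-T=5$ local requests.

Suppose that $m$ feasible ascending subroutes serve all requests, and let $I_j$ be the set of items in subroute $j$. Two local requests with a common edge cannot share a subroute, since the later pick-up would delay the other passenger. Each core edge is used by $m$ local requests, so each subroute serves exactly one of them. The local requests of every subroute therefore tile the core.

This leaves room for at most $c-1$ through requests per subroute, so every subroute has exactly $c-1$. By (2), the through passenger who boards subroute $j$ first is delayed by at least $c-2+2(\ell-s(I_j))$. This is at most $\Delta$, so $s(I_j)\ge T$ for all $j$, and we have a packing.

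Conversely, let $I_1,\dots,I_m$ be a packing. Subroute $j$ picks up $c-1$ through passengers. It then serves, one after another, the items of $I_j$ and one unit request on each remaining core edge. Finally, it drops off the through passengers in the order in which they boarded. Each core edge is covered by an item in exactly one subroute, so its $m-1$ unit requests are all served. The capacity is respected, local requests have no delay, and each through request has delay $c-2+2(\ell-T)=\Delta$. The theorem follows from (1). ∎

With shortcuts, the sizes can be written directly into the distances.

**Theorem 4.** *For every $k\ge1$ and $c\ge2$, MinTurn with a service promise and shortcuts is strongly NP-hard, even with no time windows, no service time, and no turn time. This holds already for $\alpha=3/2$.*

*Proof.* The stops are, in this order,
$$u_1,\dots,u_m,\ o_1,d_1,\dots,o_n,d_n,\ z.$$
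Give $o_i$ and $d_i$ the weight $s_i$, and all other stops the weight $4T$. The distance between two distinct stops is the sum of their weights, so the stops are the leaves of a weighted star. We create the *item requests* $(o_i,d_i)$ for $i\in[n]$ and the *through requests* $(u_j,z)$ for $j\in[m]$.

A through request has direct distance $8T$ and may be delayed by $4T$. Each intermediate stop at which the vehicle has a waypoint adds twice its weight to the delay. Hence two through requests cannot share a subroute, as the second pick-up would delay the first passenger by $8T$.

A subroute with one through request and the items $I$ has at most two passengers on board. If it does not wait, it delays no item and delays the through passenger by $4s(I)$. It is therefore feasible if and only if $s(I)\le T$.

If $m$ subroutes serve all requests, each contains exactly one through request, and their item sets form a packing. Conversely, a packing yields $m$ such subroutes. The theorem follows from (1). ∎

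The inapproximability result of [5] is the case $q=1$.

**Corollary 1.** *Fix $c\ge2$ and let $k$ be part of the input. In the settings of Theorems 3 and 4, it is strongly NP-hard to approximate MinTurn within a factor smaller than $3$.*

*Proof.* Take $k=m$. Then $\tau=2\lceil a/m\rceil-1$, which is $1$ if there is a packing and at least $3$ otherwise. ∎

In the last reduction, the through requests dictate a timetable, and the bins are the trips back to the start of the line.

**Theorem 5.** *For every $k\ge1$ and $c\ge1$, the liDARP and MinTurn with time windows are strongly NP-hard, even with no shortcuts, no service promise, no service time, and no turn time.*

*Proof.* The stops are $0,\dots,n$, and the edge between $i-1$ and $i$ has length $s_i$. The line thus has length $L=mT$. Put $D=2L+2T$. We create

- the *item request* $(i-1,i)$ with window $[0,qD]$, for each $i\in[n]$;
- a *batch* of $kc$ *through requests* $(0,n)$ with window $[jD,\,jD+L]$, for each $j=0,\dots,q$.

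We claim that all requests can be served if and only if there is a packing.

Suppose all requests are served. The windows of batch $j$ leave no slack, so every vehicle leaves stop $0$ at time $jD$ and stays full until it reaches stop $n$ at time $jD+L$. Each item is thus served during one of the $kq=m$ *return trips*, in which a vehicle gets from $n$ to $0$ between two batches in time $L+2T$. A return trip crosses every edge. It crosses the edge of each item it serves at least three times, once upwards and twice downwards. Its item set $I$ therefore satisfies $L+2s(I)\le L+2T$, and these $m$ sets form a packing.

Conversely, given a packing, let all vehicles carry the batches and assign one set $I_j$ to each return trip. On reaching a stop $i-1$ with $i\in I_j$, the vehicle turns, carries item $i$ to stop $i$, turns again, and continues downwards. The trip takes $L+2T$, as required. This proves the claim, and with it the hardness of the liDARP.

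For MinTurn, note that all requests but one can always be served with $2q+1$ turns per vehicle. Let the vehicles shuttle the batches, reject one request of batch $0$, and give its seat to the items one after another. If there is no packing, this solution is optimal, so $\tau\le2q+1$.

If there is a packing, every optimal solution serves all requests. Each vehicle then has $q+1$ ascending subroutes that are full along the whole line. A vehicle that serves an item needs a further ascending subroute, so $\tau\ge2(q+2)-1=2q+3$. Thus $\tau$ determines whether a packing exists. ∎

## 7 Conclusion

We have reproved the classification of the liDARP and MinTurn from [5], together with its inapproximability corollary. In all three reductions an item is one request, and the bins are provided by passengers who ride to the end of the line. The reductions differ in how an item affects the time available: it replaces several short rides, causes a detour, or forces a zigzag on the way back.

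All three constructions use a number of stops that grows with the input. They therefore do not settle the question raised in [5] of whether MinTurn is fixed-parameter tractable in the capacity and the number of stops.
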